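# Sharp Order of the Gain from Componentwise Relaxation in Stationary Multisplitting GUSAOR Methods for Real Diagonally Dominant H-Matrices

Claude

*Autonomous unpublished manuscript*

Zhang, Li, Gu, and Liu (2014) gave each unknown its own relaxation parameters in the multisplitting USAOR method and asked how to choose them. We determine, up to absolute constants, how much this freedom improves the worst-case rate of the stationary synchronous iteration when the parameters lie in their ranges. Consider real diagonally dominant H-matrices with unit diagonal and $\|A^{-1}\|_\infty\le\kappa$, and let the parameters of each sweep differ by a factor of at most $R$. The best spectral gap that can be guaranteed has order $\min\{R,\kappa\}/\kappa^2$, independently of the dimension. Thus scalar parameters guarantee $\kappa^{-2}$ and componentwise parameters guarantee $\kappa^{-1}$. The acceleration uses only underrelaxation and holds for every multisplitting satisfying their hypotheses. The matching lower bounds use the standard triangular splitting. For complex matrices there is no gain in order.

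## 1. Introduction

Consider the linear system

$$Ax=b,\qquad A=I-B\in\mathbb R^{n\times n},\qquad \operatorname{diag}(B)=0. \tag{1}$$

Parallel multisplitting iterations for (1) go back to O'Leary and White [1]. Relaxed versions were analyzed by Frommer and Mayer [2], and relaxed chaotic versions by Song and Yuan [3]. James [4] and Song [5] studied sweeps in which the relaxation parameter is a diagonal matrix. Zhang et al. [6] combined these ideas in the generalized unsymmetric accelerated overrelaxation (GUSAOR) method.

Throughout, a *multisplitting* $(I-L_l,U_l,E_l)$, $l=1,\dots,s$, satisfies the hypotheses of [6]: the $E_l$ are nonnegative diagonal matrices with sum $I$, each $L_l$ is strictly lower triangular, and

$$B=L_l+U_l,\qquad |B|=|L_l|+|U_l|. \tag{2}$$

The *standard splitting* has $s=1$ and $U_1$ strictly upper triangular. For $\phi=\operatorname{diag}(\beta_1,\dots,\beta_n)$ and $\psi=\operatorname{diag}(\gamma_1,\dots,\gamma_n)$, the two sweeps have iteration matrices

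$$
\begin{aligned}
H(\alpha,\phi)_l&=(I-\alpha\phi L_l)^{-1}[I-\phi+(1-\alpha)\phi L_l+\phi U_l],\\
H(\beta,\psi)_l&=(I-\beta\psi U_l)^{-1}[I-\psi+(1-\beta)\psi U_l+\psi L_l].
\end{aligned}\tag{3}
$$

With one double sweep per processor in each step, the method has iteration matrix

$$H_\omega=(1-\omega)I+\omega H,\qquad H=\sum_{l=1}^sE_lH(\beta,\psi)_lH(\alpha,\phi)_l. \tag{4}$$

All parameter domains in [6] are contained in

$$W:\qquad 0\le\alpha,\beta\le1,\qquad 0<\beta_i,\gamma_i<\frac{2}{1+\rho(|B|)},\qquad 0<\omega\le2. \tag{5}$$

The USAOR method is the case in which $\phi$ and $\psi$ are multiples of $I$. It is asserted in [6] that the extra parameters can improve convergence substantially, and their optimal choice is left open. The estimates there discard the signs of the entries. They degenerate as $\rho(|B|)\to1$, even if $A^{-1}$ stays bounded.

A natural benchmark for scalar parameters is the following. If $\|B\|_\infty\le1$ and $\|A^{-1}\|_\infty\le\kappa$, then every eigenvalue $\mu$ of $B$ satisfies

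$$\Big|\frac{1+\mu}{2}\Big|^2\le1-\frac{|1-\mu|^2}{4}\le1-\frac1{4\kappa^2}. \tag{6}$$

So the damped Jacobi method has a spectral gap of order at least $\kappa^{-2}$. This corresponds to the $O(k^{-1/2})$ residual bound for averaged nonexpansive iterations [7, 8].

In this paper we prove that, for real matrices, slowing down a suitable set of unknowns always gives a gap of order at least $\kappa^{-1}$. We also construct matrices on which no scalar parameters in $W$ beat the order $\kappa^{-2}$ and no parameters in $W$ beat the order $\kappa^{-1}$. Theorem 11 gives the whole trade-off between these two cases.

The closest earlier results known to us are these.

- Boczkowski, Peres, and Sousi [9] showed that state-dependent laziness lowers the mixing time of one particular nonreversible walk from order $n^2$ to order $n^{3/2}$.
- Dungey [10] studied the smoothing effect of widely spread, state-independent waiting times.
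- Friedland [11] showed that a complex diagonal factor can give any spectrum to a matrix with nonzero principal minors. Such factors need not lie in $W$.
- The classical Cesàro mean $k^{-1}\sum_{j<k}B^j$ has norm at most $2\kappa/k$. Restarted averaging therefore also attains the order $\kappa^{-1}$, but it needs an extra vector and is not an iteration of the form (4).

To our knowledge, no dimension-free bound of order $\kappa^{-1}$ was known for stationary relaxation with positive parameters, even for Jacobi sweeps.

**Remark 1.** Our results concern (4), which is Algorithm 7 of [6] with $\mu_{l,k}\equiv1$, the case computed there. We make no claim about delays or varying numbers of local iterations. We do not optimize constants, and the one obtained in Theorem 7 is very small.

Section 2 contains notation and lemmas. Section 3 constructs the parameters, and Section 4 proves the lower bounds. Section 5 gives an exactly solvable example, and Section 6 concludes.

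## 2. Notation and Preliminaries

Inequalities and absolute values of matrices and vectors are entrywise. We write $\|\cdot\|$ for the infinity norm, $\rho(\cdot)$ for the spectral radius, $\mathbf 1$ for the vector of ones, and $\mathbf 1_S$ for the indicator vector of a set $S$. The symbols $c,C,c_j,C_j$ denote positive absolute constants.

**Definition 2.** For $\kappa\ge1$, let $\mathcal D_\kappa$ be the class of real matrices (1), of all orders, such that
$$\|B\|\le1,\qquad\rho(|B|)<1,\qquad\|A^{-1}\|\le\kappa.$$
The *spread* of $(\phi,\psi)$ is $\max_{i,j}\max\{\beta_i/\beta_j,\gamma_i/\gamma_j\}$. For $1\le R\le\infty$, put
$$\Gamma(\kappa,R)=\inf\,\sup\,\big(1-\rho(H_\omega)\big).$$
The infimum is over $A\in\mathcal D_\kappa$ and its multisplittings. The supremum is over parameters in $W$ of spread at most $R$.

A matrix $Q\ge0$ with $\|Q\|<1$ defines a Markov chain that moves from $i$ to $j$ with probability $Q_{ij}$ and is killed with the remaining probability. Let $h_i(S)$ be the probability that the chain started at $i$ visits $S$ at some time $k\ge0$.

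**Lemma 3** (see, e.g., [12]). *Let $Q\ge0$, $\|Q\|<1$, and $G=(I-Q)^{-1}$.*

1. *$G_{ij}$ is the expected number of visits to $j$ from $i$. In particular, $G_{ij}=h_i(\{j\})G_{jj}$ and $(G\mathbf 1_S)_i\le h_i(S)\|G\|$.*
2. *If $p\ge0$ and $p\ge Qp$, then $p_i\ge h_i(S)\min_{j\in S}p_j$.*

The next lemma selects the unknowns to be slowed down. Its proof adapts the argument of Chvátal and Lovász [13] for semikernels of digraphs.

**Lemma 4.** *In the setting of Lemma 3, there is a set $S$ such that*
$$\frac19\le\sum_{j\in S}\frac{G_{ij}}{G_{jj}}\le3\qquad\text{for every } i.$$

*Proof.* For $j=1,\dots,n$ in turn, put $j$ into $S'$ if $h_j(S'\cap[1,j))<1/3$. Then run through $S'$ in decreasing order, and put $j$ into $S$ if $h_j(S\cap(j,n])<1/3$.

By construction, $h_i(S')\ge1/3$ for all $i$, and $h_j(S)\ge1/3$ for all $j\in S'$. The strong Markov property gives $h_i(S)\ge1/9$. Moreover, $h_j(S\setminus\{j\})<2/3$ for every $j\in S$.

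By Lemma 3, the sum in the statement is the expected number of distinct points of $S$ visited from $i$. It is at least $h_i(S)$. Whenever a new point of $S$ is reached, the probability of reaching a further one is at most $2/3$. Hence the sum is at most $\sum_{k\ge0}(2/3)^k=3$. □

The following resolvent estimate is the step that needs real entries.

**Lemma 5.** *Let $H$ be real with all $H_{jj}\ge1/2$, and let $\bar H\ge|H|$ be stochastic. Let $K\ge3$, $r=1-1/K$, and $\bar G=(I-r\bar H)^{-1}$. Suppose that, for some set $S$ and some $0<\delta\le1$,*
$$\bar G_{jj}\ge\delta K\quad(j\in S),\qquad \bar G\mathbf 1_S\ge\delta K\mathbf 1. \tag{7}$$
*Then, for $0<|\xi|\le\pi$, the matrix $e^{\mathrm i\xi}I-H$ is nonsingular and*
$$\|(e^{\mathrm i\xi}I-H)^{-1}\|\le3600\,\delta^{-5}\max\Big\{K,\frac1{K\xi^2}\Big\}.$$

*Proof.* By conjugation we may assume $\xi>0$. Put $\lambda=e^{\mathrm i\xi}$, $\chi=\min\{1,K\xi\}$, and $Z=(I-r\lambda^{-1}H)^{-1}$. Fix $j\in S$ and write $g=\bar G_{jj}$.

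Expand $Z$ and $\bar G$ as absolutely convergent sums over walks. Let $f_k$ and $\bar f_k$ be the total weights, under $rH$ and $r\bar H$, of the walks from $j$ that first return to $j$ at step $k$. Then $f_k$ is real, $|f_k|\le\bar f_k$, and $f_1\ge1/3$. Cutting closed walks at their visits to $j$ gives
$$\frac1g=1-\sum_k\bar f_k,\qquad \frac1{Z_{jj}}=\frac1g+\Delta,\qquad \Delta=\sum_k(\bar f_k-f_ke^{-\mathrm ik\xi}). \tag{8}$$

Cutting walks at their last visit to $j$ gives $Z_{ji}=Z_{jj}w_i$ and $\bar G_{ji}=g\bar w_i$. Here $w_i$ and $\bar w_i$ are the weights of the walks from $j$ to $i$ that do not return to $j$, so $|w_i|\le\bar w_i$. The sum $\sum_i\bar w_i=K/g$ is the expected time until the chain $r\bar H$ returns to $j$ or is killed. Consequently,
$$\sum_i|Z_{ji}|\le K\frac{|Z_{jj}|}{g},\qquad \sum_kk|f_k|\le\frac Kg\le\frac1\delta. \tag{9}$$

For $\Lambda\ge1$, $y\ge0$, and $\sigma=\pm1$ we have
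$$\Lambda(1-\sigma\cos y)+\sigma\sin y\ge-\frac{y}{\pi\Lambda}. \tag{10}$$
Indeed, the left side is nonnegative for $y\le\pi/2$. For larger $y$, put $a=1-\sigma\cos y$ and note that the left side is at least $\Lambda a-\sqrt{2a}\ge-1/(2\Lambda)$. If $\sigma=1$ and $y\le\pi$, it is even at least $2y/\pi$, because $\sin y\ge2y/\pi$ on $[0,\pi/2]$ and $1-\cos y\ge2y/\pi$ on $[\pi/2,\pi]$.

Take $\Lambda=3/\delta$, $y=k\xi$, and $\sigma$ equal to the sign of $f_k$. Multiply by $|f_k|$ and sum over $k$, using the stronger bound for $k=1$. By (9),
$$\Lambda\operatorname{Re}\Delta+\operatorname{Im}\Delta\ge\frac{2\xi}{3\pi}-\frac{\xi}{\pi\Lambda\delta}=\frac{\xi}{3\pi}.$$
Hence $|\Delta|\ge\xi/(3\pi\sqrt{1+\Lambda^2})\ge\delta\xi/30$. Since $\operatorname{Re}\Delta\ge0$, (8) yields
$$\frac{g^2}{|Z_{jj}|^2}\ge1+g^2|\Delta|^2\ge1+\frac{\delta^4\chi^2}{900}.$$
As $(1+y)^{-1/2}\le1-y/4$ on $[0,1]$, it follows that $|Z_{jj}|\le(1-\varepsilon)g$, where $\varepsilon=\delta^4\chi^2/3600$.

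Now let $p=K\mathbf 1-|Z|\mathbf 1\ge0$. By (9), $p_j\ge\varepsilon K$ on $S$. The inequality $|Z|\le I+r\bar H|Z|$ gives $p\ge r\bar Hp$. By (7) and Lemma 3, the chain $r\bar H$ has $h_i(S)\ge\delta$, and so $p\ge\varepsilon\delta K\mathbf 1$. Thus $\|Z\|\le K(1-\varepsilon\delta)$.

Finally, if $(\lambda I-H)x=y$, then $x=Z(K^{-1}x+r\lambda^{-1}y)$. Therefore $\|x\|\le(1-\varepsilon\delta)\|x\|+K\|y\|$, which proves the lemma. □

## 3. Acceleration of Relaxed Multisplitting Methods

Given $A\in\mathcal D_\kappa$ and $R\ge1$, we choose the parameters as follows.

**Algorithm 6** (choice of the relaxation parameters).

1. Let $P$ be the stochastic matrix obtained from $|B|$ by adding nonnegative diagonal entries. Put $r_0=1-1/R$ and $G=(I-r_0P)^{-1}$.
2. Let $S$ be the set given by Lemma 4 for $Q=r_0P$.
3. Set $\beta_j=\gamma_j=G_{jj}/(10R)$ for $j\in S$, and $\beta_j=\gamma_j=1/10$ for $j\notin S$. Set $\omega=1$.

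Since $G\mathbf 1=R\mathbf 1$ and $1\le G_{jj}\le R$, all $\beta_j$ lie in $[1/(10R),1/10]$. They satisfy (5), have spread at most $R$, and depend only on $|B|$ and $R$.

**Theorem 7.** *There is an absolute constant $c>0$ with the following property. Let $A\in\mathcal D_\kappa$ and $1\le R\le\kappa$, and choose $\phi=\psi$ by Algorithm 6. Then, for every multisplitting satisfying (2), all $\alpha,\beta\in[0,1]$, and all $k\ge0$,*
$$\rho(H)\le1-\frac{cR}{\kappa^2},\qquad \|H^k\|\le\frac{\kappa^2}{cR}\Big(1-\frac{cR}{\kappa^2}\Big)^k. \tag{11}$$

*Proof.* Let $t=\phi^{-1}\mathbf 1$. Let $v_j=1/G_{jj}$ for $j\in S$ and $v_j=0$ otherwise. Since $t\le10\cdot\mathbf 1+10Rv$, Lemma 4 gives
$$\tfrac19\mathbf 1\le Gv\le3\cdot\mathbf 1,\qquad Gt\le40R\,\mathbf 1. \tag{12}$$
We bound the resolvent of $H$ on the unit circle.

*Step 1: the resolvent at $1$.* Put $X_l=(I-\alpha\phi L_l)^{-1}$ and $Y_l=(I-\beta\phi U_l)^{-1}$. The matrices (3) equal $I-X_l\phi A$ and $I-Y_l\phi A$. Thus
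$$H=I-MA,\qquad M=\sum_lE_l\big[Y_l+H(\beta,\phi)_lX_l\big]\phi=2\phi+\phi N\phi, \tag{13}$$
where
$$N=\sum_lE_l\big[\alpha L_lX_l+\beta U_lY_l-(I-\beta U_l\phi)^{-1}AX_l\big].$$
Each inverse here has norm at most $10/9$, and $\|A\|\le2$. Hence $\|N\|\le20/9+200/81<5$ and $\|M\|\le1/4$. In particular, $H_{jj}\ge1/2$ for all $j$. Also,
$$M^{-1}=\tfrac12\phi^{-1}-\tfrac12(2I+N\phi)^{-1}N,$$
and the last term has norm at most $2$.

We have $A^{-1}=(r_0I+R^{-1}A^{-1})(I-r_0B)^{-1}$ and $|(I-r_0B)^{-1}|\le G$. So (12) gives $\|A^{-1}\phi^{-1}\|\le(1+\kappa/R)\,40R\le80\kappa$. Therefore
$$\|(I-H)^{-1}\|=\|A^{-1}M^{-1}\|\le42\kappa. \tag{14}$$

*Step 2: a stochastic majorant.* Replace $L_l$, $U_l$, and $A$ by $|L_l|$, $P-|L_l|$, and $\bar A=I-P$, and mark the resulting matrices with a bar. By (2), (3), and the Neumann series, $|H|\le\bar H$. Since $\bar H=I-\bar M\bar A$, the matrix $\bar H$ is stochastic. From (3),
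$$\bar H(\alpha,\phi)_l\ge0.9\bar X_l\ge0.9I,\qquad \bar H(\beta,\phi)_l\ge0.9\bar Y_l\ge0.9I.$$
Inserting these inequalities in (13), and using $100/81+10/9<3$, we obtain
$$\phi\le\bar M\le3\bar H\phi. \tag{15}$$

*Step 3: verification of (7).* Let $K=2200R$, $r=1-1/K$, and $\bar G=(I-r\bar H)^{-1}$. We claim that every vector $w\ge0$ satisfies
$$3\bar G\phi w\ge Gw-\tfrac1{54}\|Gw\|\mathbf 1. \tag{16}$$

Put $\eta=\|Gw\|/(K-1)$ and $z=G(w-\eta t)$. Let $u=\max\{z,0\}$ entrywise, and let $J$ be the support of $u$. For $i\in J$,
$$(\bar Au)_i\le u_i-r_0(Pu)_i\le z_i-r_0(Pz)_i=w_i-\eta t_i.$$
For $i\notin J$ we have $(\bar Au)_i\le0$. Hence $\bar Au\le w-\eta\phi^{-1}\mathbf 1_J$, and (15) gives $\bar M\bar Au\le3\bar H\phi w-\eta\mathbf 1_J$. Moreover, $(1-r)u\le K^{-1}\|Gw\|\mathbf 1_J=r\eta\mathbf 1_J$. It follows that
$$(I-r\bar H)u=(1-r)u+r\bar M\bar Au\le3r\bar H\phi w.$$
Multiplying by $\bar G$ and using $r\bar G\bar H\le\bar G$ gives $z\le u\le3\bar G\phi w$. This proves (16), by (12) and $40R/(K-1)\le1/54$.

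For $j\in S$, take $w=t_j\mathbf 1_{\{j\}}$. Lemma 3 gives $\|Gw\|=(Gw)_j=10R$, so (16) yields $\bar G_{jj}\ge3R$. Next take $w=v$. Since $\phi v=\mathbf 1_S/(10R)$, (12) and (16) yield
$$\bar G\mathbf 1_S\ge\frac{10R}{3}\Big(\frac19-\frac1{18}\Big)\mathbf 1\ge\frac R6\mathbf 1.$$
Thus (7) holds with $\delta=1/13200$.

*Step 4: conclusion.* For $|\xi|\le1/(84\kappa)$, (14) and the Neumann series give $\|(e^{\mathrm i\xi}I-H)^{-1}\|\le84\kappa$. For the remaining $\xi\in[-\pi,\pi]$, Lemma 5 bounds this norm by an absolute constant times $\max\{R,\kappa^2/R\}$. Since $R\le\kappa\le\kappa^2/R$, the resolvent has norm at most $T=C_0\kappa^2/R$ on the whole unit circle.

It therefore exists, with norm at most $2T$, for $1-1/(2T)\le|\lambda|\le1$. As $\|H\|\le1$, this shows that $\rho(H)<1-1/(2T)$. Cauchy's formula on the inner circle gives $\|H^k\|\le2T(1-1/(2T))^k$. Take $c=1/(2C_0)$. □

**Remark 8.** Theorem 7 extends to every real H-matrix (1). Choose a positive diagonal matrix $D$ with $\|D^{-1}BD\|\le1$, and apply the theorem to $D^{-1}AD$. This changes $H$ only by a similarity, so the spectral bound holds for any $\kappa\ge\max\{1,\|D^{-1}A^{-1}D\|\}$.

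## 4. Lower Bounds for Relaxed Multisplitting Methods

Our examples come from the cyclic matrix of [6, Example 2], with a different ordering. Let $m\ge3$ be odd and $0<\theta\le\pi$. Define the $m\times m$ matrix $B_\theta$ by
$$(B_\theta)_{p,p+1}=1\quad(p<m),\qquad (B_\theta)_{m,1}=e^{\mathrm i\theta},$$
with all other entries zero. Order the unknowns as $1,3,\dots,m,2,4,\dots,m-1$ and use the standard splitting. The entry in row $p$ then belongs to $U_1$ if $p$ is odd and $p<m$, and to $L_1$ otherwise. We call these rows *upper* and *lower*, respectively.

**Lemma 9.** *Let $A=I-B_\theta$ and $\alpha,\beta,\beta_p,\gamma_p\in[0,1]$. Suppose that $q_p=1-(1-\beta_p)(1-\gamma_p)>0$ for all $p$, and put*
$$\tau_p=1/q_p,\qquad\Sigma=\sum_p\tau_p,\qquad V=\sum_p\tau_p^2.$$
*There are absolute constants $c_2,C_2$ such that, if $\theta V\le c_2\Sigma^2$, then $H$ has an eigenvalue $\lambda$ with*
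$$\operatorname{Re}\lambda\ge1-C_2\theta^2V/\Sigma^3.$$

*Proof.* Put $(\alpha',\beta')=(\alpha,0)$ in a lower row and $(\alpha',\beta')=(0,\beta)$ in an upper row. The equations $y=H(\alpha,\phi)_1x$ and $\lambda x=H(\beta,\psi)_1y$ read
$$
\begin{aligned}
y_p&=(1-\beta_p)x_p+\beta_p[(1-\alpha')x_{p+1}+\alpha'y_{p+1}],\\
\lambda x_p&=(1-\gamma_p)y_p+\gamma_p[\beta'\lambda x_{p+1}+(1-\beta')y_{p+1}],
\end{aligned}\tag{17}
$$
with $(x_{m+1},y_{m+1})=e^{\mathrm i\theta}(x_1,y_1)$. For $\lambda=e^{-z}\ne1-q_p$, they are equivalent to $(x_p,y_p)^T=F_p(z)(x_{p+1},y_{p+1})^T$, where
$$F_p(z)=\frac1{1-(1-q_p)e^z}
\begin{pmatrix}(1-\gamma_p)\beta_pe^z&\gamma_p\\ \beta_p&(1-\beta_p)\gamma_p\end{pmatrix}
\begin{pmatrix}1-\alpha'&\alpha'\\ \beta'&(1-\beta')e^z\end{pmatrix}.$$
Let $\Pi(z)=F_1(z)\cdots F_m(z)$. If $e^{-\mathrm i\theta}$ is an eigenvalue of $\Pi(z)$, then (17) has a nonzero solution. In that solution $x\ne0$, so $e^{-z}$ is an eigenvalue of $H$.

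Each $F_p(0)$ is stochastic, with determinant $-\beta_p\gamma_p(1-\alpha'-\beta')/q_p\le0$. Since $m$ is odd, the eigenvalues of $\Pi(0)$ are $1$ and a number in $[-1,0]$.

*Step 1: first derivatives.* Let $d_p=(u_p,v_p)^T$ be the derivative of $F_p(z)\cdots F_m(z)\mathbf 1$ at $0$, and let $d_{m+1}=0$. Differentiating (17) gives
$$v_p=(1-\beta_p)u_p+\beta_pa_p,\qquad u_p-1=(1-\gamma_p)v_p+\gamma_pb_p,$$
where
$$a_p=(1-\alpha')u_{p+1}+\alpha'v_{p+1},\qquad b_p=\beta'(u_{p+1}-1)+(1-\beta')v_{p+1}.$$
Solving these equations, we find
$$u_p-v_p=\frac{\beta_p[1-\gamma_p(a_p-b_p)]}{q_p},\qquad u_p=\tau_p+\frac{(1-\gamma_p)\beta_pa_p+\gamma_pb_p}{q_p}. \tag{18}$$
The last fraction is a convex combination of $a_p$ and $b_p$. If $0\le u_{p+1}-v_{p+1}\le1$, then $u_{p+1}-1\le b_p\le v_{p+1}\le a_p\le u_{p+1}$. Backward induction in (18) therefore shows that
$$0\le u_p-v_p\le1,\qquad 0\le\tau_p-1\le u_p-u_{p+1}\le\tau_p. \tag{19}$$

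In a lower row $b_p=v_{p+1}$, so $u_p\ge1+v_{p+1}$. In an upper row $a_p=u_{p+1}$, so $v_p\ge u_{p+1}$. Hence $u_p\ge1+u_{p+2}$ for even $p\le m-3$, and $u_{m-1}\ge u_m\ge1$. This gives $v_1\ge u_2\ge(m-1)/2\ge m/3$. By (19), also $v_1\ge\Sigma-m-1$. Adding this to four times the previous bound, we obtain
$$u_1\ge v_1\ge\Sigma/5. \tag{20}$$

*Step 2: a bound for $\Pi$ in a disc.* Write $\exp(zd_p)$ for the entrywise exponential. For $k=1,2$, consider
$$\varphi(z)=e^{-z(d_p)_k}\big(F_p(z)\exp(zd_{p+1})\big)_k,\qquad |z|\le1/(4\tau_p).$$
On this disc $|1-(1-q_p)e^z|\ge q_p/2$. Also $\beta_p,\gamma_p\le q_p$, and by (19) the entries of $d_p$ and $d_{p+1}$ differ by at most $\tau_p+1$. So $\varphi$ is analytic and bounded by an absolute constant. Since $\varphi(0)=1$ and $\varphi'(0)=0$, the Schwarz lemma gives $|\varphi(z)-1|\le C\tau_p^2|z|^2$.

For real $z$ in this disc, $F_p(z)\ge0$. Applying the last estimate successively for $p=m,\dots,1$ gives
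$$\Pi(z)\mathbf 1\le e^{CVz^2}\exp(zd_1)\qquad\text{for real } z \text{ with } |z|\le1/(4\sqrt V).$$
The entries of $F_p$ are power series in $e^z$ with nonnegative coefficients, so $|\Pi(z)|\le\Pi(\operatorname{Re}z)$. Hence $\tilde\Pi(z)=e^{-u_1z}\Pi(z)$ is bounded by an absolute constant on the complex disc $|z|\le1/(4\sqrt V)$.

*Step 3: locating the eigenvalue.* By the Schwarz lemma, $\|\tilde\Pi(z)-\Pi(0)\|\le C\sqrt V|z|$. The characteristic polynomial of $\Pi(0)$ has discriminant at least $1$. The quadratic formula therefore gives an analytic eigenvalue of $\tilde\Pi(z)$ that equals $1$ at $z=0$ and stays within $1/2$ of $1$ on a disc $|z|\le c_1/\sqrt V$, where $c_1\le1/4$. Its logarithm is bounded by $1$. Consequently, on this disc $\Pi(z)$ has an eigenvalue
$$\exp(\ell z+\zeta(z)),\qquad |\zeta(z)|\le C_1V|z|^2.$$
By first-order perturbation of a simple eigenvalue, $\ell=w^T\Pi'(0)\mathbf 1=w^Td_1$, where $w$ is the stationary probability vector of $\Pi(0)$. Thus $\ell$ is real, and $\ell\ge\Sigma/5$ by (20).

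Consider the circle $|z|=2\theta/\ell\le10\theta/\Sigma$. If $c_2$ is small enough, this circle lies in the disc, and on it
$$|\zeta(z)|\le100C_1\theta^2V/\Sigma^2<\theta\le|\ell z+\mathrm i\theta|.$$
By Rouché's theorem, $\ell z+\zeta(z)=-\mathrm i\theta$ has a solution inside the circle. It satisfies $|\operatorname{Re}z|\le|\zeta(z)|/\ell\le500C_1\theta^2V/\Sigma^3$. Since $V\ge\Sigma$, it also satisfies $|z|^2\le100\theta^2V/\Sigma^3$. Finally, $\lambda=e^{-z}$ is an eigenvalue of $H$, and $\operatorname{Re}\lambda\ge1-|\operatorname{Re}z|-|z|^2$ because $|z|\le1$. □

**Theorem 10.** *There is an absolute constant $C$ with the following property. For every $\kappa\ge3$ there is an irreducible, strictly diagonally dominant $A\in\mathcal D_\kappa$, of order at most $\kappa+2$, such that with the standard splitting all parameters in $W$ satisfy*
$$\rho(H_\omega)\ge1-C\,\frac{\min\{R,\kappa\}}{\kappa^2},$$
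*where $R$ is the spread of $(\phi,\psi)$.*

*Proof.* Let $m$ be the largest odd integer not exceeding $\kappa$, so that $m\ge\kappa/2$. Put $n=m+2$, $\mu=1-2/\kappa$, and
$$B^{(0)}=B_\pi\oplus\begin{pmatrix}0&\mu\\ \mu&0\end{pmatrix}.$$
Since $B_\pi^m=-I$, we have $(I-B_\pi)^{-1}=\frac12\sum_{k<m}B_\pi^k$. Hence $\|(I-B^{(0)})^{-1}\|=\kappa/2$.

We first treat $I-B^{(0)}$ on the compact parameter set
$$
\begin{gathered}
\alpha,\beta,\beta_i,\gamma_i\in[0,1],\qquad\omega\in[0,2],\qquad R\in[1,\infty],\\
R^{-1}\beta_i\le\beta_j,\qquad R^{-1}\gamma_i\le\gamma_j\qquad\text{for all }i,j.
\end{gathered}\tag{21}
$$
An eigenvalue of $H$ with real part at least $1-a$, where $a\ge0$, gives $\rho(H_\omega)\ge1-2a$. If $\beta_p=\gamma_p=0$ for some $p$, then row $p$ of $I-H$ vanishes, and $\rho(H_\omega)\ge1$. So we may assume that all $q_p>0$.

*Case 1: $R\le c_2m/(2\pi)$.* By (21), $q_i\le\beta_i+\gamma_i\le2Rq_j$ for all $i,j$. On the cyclic block, therefore,
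$$\frac V{\Sigma^2}\le\frac{\max_p\tau_p}{\Sigma}\le\frac{2R}m,\qquad\Sigma\ge m.$$
Lemma 9 with $\theta=\pi$ gives $\rho(H_\omega)\ge1-4\pi^2C_2R/m^2$.

*Case 2: $R>c_2m/(2\pi)$.* On the $2\times2$ block, $H$ is a polynomial in $\mu$ of degree at most $4$. Its coefficients are nonnegative matrices, and it is stochastic at $\mu=1$. Its Perron root is thus at least $\mu^4\ge1-8/\kappa$. Hence $\rho(H_\omega)\ge1-16/\kappa$.

In both cases $\rho(H_\omega)\ge1-C_3\min\{R,\kappa\}/\kappa^2$ for an absolute constant $C_3$. Now put
$$B^{(\varepsilon)}=(1-2\varepsilon)B^{(0)}+\frac{\varepsilon}{n-1}(\mathbf 1\mathbf 1^T-I). \tag{22}$$
For small $\varepsilon>0$, the matrix $I-B^{(\varepsilon)}$ is irreducible, is strictly diagonally dominant, and belongs to $\mathcal D_\kappa$. Also, $\rho(|B^{(\varepsilon)}|)\to1$ as $\varepsilon\to0$.

Suppose that the assertion with $C=2C_3$ failed for a sequence $\varepsilon\to0$. By (5), a subsequence of the offending parameters and their spreads would converge to a point of (21). The matrix $H_\omega$ depends continuously on the parameters and on $B$, and the spectral radius is continuous. The limit would contradict the bound just proved. □

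**Theorem 11.** *There are absolute constants $c,C>0$ such that, for all $\kappa\ge1$ and $1\le R\le\infty$,*
$$c\,\frac{\min\{R,\kappa\}}{\kappa^2}\le\Gamma(\kappa,R)\le C\,\frac{\min\{R,\kappa\}}{\kappa^2}.$$

*Proof.* The left inequality is Theorem 7, applied with $\min\{R,\kappa\}$. The right inequality is Theorem 10 for $\kappa\ge3$, and follows from $\Gamma\le1$ for $\kappa<3$. □

Convergence proofs based on the comparison matrix, and also (6), apply equally to complex matrices. Theorem 7 does not.

**Theorem 12.** *There is an absolute constant $C$ with the following property. For every $\kappa\ge3$ there is a complex, irreducible, strictly diagonally dominant $3\times3$ matrix $A$, with unit diagonal and $\|A^{-1}\|\le\kappa$, such that with the standard splitting*
$$\rho(H_\omega)\ge1-C/\kappa^2$$
*for all parameters in $W$, whatever their spread.*

*Proof.* The bound is trivial when $\kappa^2\le C$, so we may assume $\theta=10/\kappa\le\min\{\pi,c_2\}$. Take $m=3$ and $B^{(0)}=B_\theta$. Then
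$$\|(I-B_\theta)^{-1}\|=\frac3{|1-e^{\mathrm i\theta}|}\le\frac{3\pi}{2\theta}<\frac\kappa2.$$
If some $q_p=0$, then $\rho(H_\omega)\ge1$ as before. Otherwise $V\le\Sigma^2$ and $\Sigma\ge1$, so Lemma 9 applies. Thus $\rho(H_\omega)\ge1-200C_2/\kappa^2$ throughout (21). The perturbation (22) with $n=3$ and the same compactness argument complete the proof. □

**Remark 13.** No such lower bound can hold for every multisplitting. Condition (2) allows $L_l=0$ and $U_l=B$, and then $\beta=1$, $\psi=I$ makes the second sweep a direct solution of (1). If every $U_l$ is upper triangular, the iteration is that of the standard splitting.

## 5. Numerical Examples

The following example shows that the gain can occur at small orders and with moderate constants.

**Example 1.** Let $A=I-\nu B_\pi$ with $0<\nu<1$, and take $\alpha=\beta=0$ and $\omega=1$. Then $H=(I-\psi A)(I-\phi A)$. We compute the limiting spectral radii as $\nu\to1$, where $\|A^{-1}\|\to m/2$.

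The eigenvalues of $B_\pi$ are the $m$th roots of $-1$. For every real $a$,
$$|1-a(1-e^{\mathrm i\pi/m})|\ge\cos\frac{\pi}{2m}.$$
So the best scalar choice is $\phi=\psi=I/2$, for which $\rho(H)=\cos^2(\pi/(2m))$.

Now take $\phi=\psi=\operatorname{diag}(\beta_1,1,\dots,1)$. The characteristic polynomial of $I-\phi A$ is $\lambda^m-(1-\beta_1)\lambda^{m-1}+\beta_1$, a trinomial of the kind that arises for delay difference equations [14]. Let $\lambda_0\in(0,1)$ solve $\lambda_0^m+m\lambda_0=m-1$, and set $\beta_1=\lambda_0^m/(m-1)$. With $\lambda=\lambda_0y$, the polynomial becomes
$$\beta_1(y-1)^2\sum_{k=0}^{m-2}(k+1)y^k.$$
The last factor has positive increasing coefficients, so its zeros satisfy $|y|\le1$ by the Eneström–Kakeya theorem. Hence $\rho(H)=\lambda_0^2<(1-1/m)^2$. Table 1 evaluates these formulas.

TABLE 1: Limiting values of $1-\rho(H)$ in Example 1.

| $m$ | Best scalar parameters | One slowed unknown | $\beta_1$ |
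|---|---|---|---|
| 11 | $2.03\times10^{-2}$ | $2.16\times10^{-1}$ | $2.62\times10^{-2}$ |
| 101 | $2.42\times10^{-4}$ | $2.51\times10^{-2}$ | $2.77\times10^{-3}$ |
| 1001 | $2.46\times10^{-6}$ | $2.55\times10^{-3}$ | $2.78\times10^{-4}$ |

## 6. Conclusions

For the stationary multisplitting GUSAOR method on $\mathcal D_\kappa$, with parameters in the ranges of [6], componentwise relaxation improves the worst-case spectral gap from order $\kappa^{-2}$ to order $\kappa^{-1}$, and no further. A spread of order $\kappa$ is necessary and sufficient for the full gain. For complex matrices the worst-case order remains $\kappa^{-2}$.

Algorithm 6 computes hitting probabilities, and in general it costs more than solving (1) once. It remains open whether comparable parameters can be found cheaply, and how much of the gain survives in the asynchronous models of [6].

## References

[1] D. P. O'Leary and R. E. White, "Multisplittings of matrices and parallel solution of linear systems," *SIAM Journal on Algebraic and Discrete Methods*, vol. 6, no. 4, pp. 630–640, 1985.

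[2] A. Frommer and G. Mayer, "Convergence of relaxed parallel multisplitting methods," *Linear Algebra and Its Applications*, vol. 119, pp. 141–152, 1989.

[3] Y. Song and D. Yuan, "On the convergence of relaxed parallel chaotic iterations for H-matrix," *International Journal of Computer Mathematics*, vol. 52, no. 3-4, pp. 195–209, 1994.

[4] K. R. James, "Convergence of matrix iterations subject to diagonal dominance," *SIAM Journal on Numerical Analysis*, vol. 10, pp. 478–484, 1973.

[5] Y. Song, "On the convergence of the generalized AOR method," *Linear Algebra and Its Applications*, vol. 256, pp. 199–218, 1997.

[6] L.-T. Zhang, J.-L. Li, T.-X. Gu, and X.-P. Liu, "Convergence of relaxed matrix parallel multisplitting chaotic methods for H-matrices," *Journal of Applied Mathematics*, vol. 2014, 2014.

[7] J.-B. Baillon and R. E. Bruck, "The rate of asymptotic regularity is $O(1/\sqrt n)$," *Lecture Notes in Pure and Applied Mathematics*, vol. 178, pp. 51–81, 1996.

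[8] R. Cominetti, J. A. Soto, and J. Vaisman, "On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis," *Israel Journal of Mathematics*, vol. 199, pp. 757–772, 2014.

[9] L. Boczkowski, Y. Peres, and P. Sousi, "Sensitivity of mixing times in Eulerian digraphs," *SIAM Journal on Discrete Mathematics*, vol. 32, no. 1, pp. 624–655, 2018.

[10] N. Dungey, "Subordinated discrete semigroups of operators," *Transactions of the American Mathematical Society*, vol. 363, pp. 1721–1741, 2011.

[11] S. Friedland, "On inverse multiplicative eigenvalue problems for matrices," *Linear Algebra and Its Applications*, vol. 12, pp. 127–137, 1975.

[12] W. Woess, *Denumerable Markov Chains*, European Mathematical Society, Zürich, Switzerland, 2009.

[13] V. Chvátal and L. Lovász, "Every directed graph has a semi-kernel," in *Hypergraph Seminar*, vol. 411 of *Lecture Notes in Mathematics*, p. 175, Springer, 1974.

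[14] S. A. Levin and R. M. May, "A note on difference-delay equations," *Theoretical Population Biology*, vol. 9, pp. 178–187, 1976.
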